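\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\title{\textbf{Singular Values of a Concatenated Matrix from Its Short Subconcatenations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\mathcal E}
\newcommand{\wt}{\widetilde}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the singular values of every concatenation of at most $s$ blocks from a collection are known. What do they reveal about the concatenation of all the blocks? We answer this question up to absolute constants. For $s\le r$, they do not even decide whether the optimal rank-$r$ compression error is zero. For $s=r+1$, they determine it within an absolute constant factor, whatever the rank, the dimensions and the number of blocks. For every $s>r$, the worst-case relative uncertainty has order $r\gamma(r+\gamma)/(s^2(s-r))$, where $\gamma=\log_2(2s/r)$. We also find the order of the uncertainty in the $r$ leading singular values. The upper bounds use only $s$ power sums of the squared singular values. They are attained by concatenations of one repeated block and a single perturbed block.
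\end{abstract}

\section{Introduction}

We study \emph{concatenated matrices}
\[
M=[A_1,A_2,\dots,A_k],\qquad A_j\in\mathbb R^{m\times n}.
\]
A rank-$r$ truncated singular value decomposition (SVD) of $M$ stores all the blocks in a common basis. Its squared Frobenius error is the \emph{compression error}
\[
\Err_r(M)=\sum_{i>r}\sigma_i^2(M).
\]

Shamrai \cite{Sh25} asked how the spectrum of $M$ is related to the spectra of its blocks, and bounded the change of $\sigma_i(M)$ through the norms of the block perturbations. These bounds grow with $k$. They limit the number of blocks that can be merged within a \emph{spectral budget}, that is, a tolerance for the $r$ leading singular values. The sequel \cite{Sh26} derives upper bounds on $\Err_r(M)$ that guide the merging.

The spectra of single blocks say little about $M$, since $k$ unit columns may be parallel or orthogonal. It is natural to examine pairs of blocks next, then triples, and to ask how large the examined groups must be.

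\paragraph{Problem statement.}
For $S\subseteq\{1,\dots,k\}$, let $M_S$ be the concatenation of the blocks $A_j$ with $j\in S$. Call $M$ and $\wt M=[\wt A_1,\dots,\wt A_k]$ \emph{$s$-cospectral} if $M_S$ and $\wt M_S$ have the same singular values whenever $|S|\le s$. \emph{How far apart can the compression errors and the singular values of two $s$-cospectral matrices be?}

\medskip
The case $s=1$ belongs to Horn's problem \cite{Fulton}. For general $s$, the data determine the first $s$ power sums of the numbers $\sigma_i^2(M)$, or equivalently their elementary symmetric functions $e_1,\dots,e_s$. Three earlier results then apply. The analysis of volume sampling \cite{DRVW} gives
\begin{equation}\label{eq:vol}
e_{r+1}/e_r\le \Err_r(M)\le (r+1)\,e_{r+1}/e_r\qquad(e_r>0).
\end{equation}
Kong and Valiant \cite{KV} show that $s$ moments determine a bounded spectrum with \emph{average} error $O(1/s)$. The closest work is that of Anari, Oveis Gharan, Saberi and Srivastava \cite{AOSS}. For $s>\log m$, they recover the \emph{largest} of $m$ nonnegative numbers from $e_1,\dots,e_s$ within a factor $1+O((\log m)^2/s^2)$, with a nearly matching lower bound. These results do not show (i) whether the factor $r+1$ in \eqref{eq:vol} is necessary, (ii) how accurately each of the other singular values is determined, or (iii) whether the spectra of all the small groups give better guarantees than the power sums alone.

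\paragraph{Notation.}
The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. A \emph{list} is a finite nonincreasing real sequence, and $T_N$ is the Chebyshev polynomial of degree $N$. For $1\le r<s$, put
\[
p=s-r,\qquad \gamma=\log_2\frac{2s}{r},\qquad
\omega=\omega(r,s)=\frac{r\gamma(r+\gamma)}{s^2(s-r)} .
\]

\medskip
We obtain the following results.
\begin{itemize}
\item \textbf{Compression error.} In Section~\ref{sec:main} we prove that $s$-cospectral matrices satisfy
\[
\Err_r(\wt M)\le\bigl(1+C\omega(r,s)\bigr)\Err_r(M),\qquad s>r,
\]
for all $m,n,k$. Since $\omega\lesssim 1/(s-r)$, the uncertainty factor $r+1$ left by \eqref{eq:vol} drops to an absolute constant already at $s=r+1$. No bound holds for $s\le r$.
\item \textbf{Spectral budget.} If the matrices have spectral norm at most $1$ and $L=\log_2(2m)$, then
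\[
|\sigma_i(\wt M)-\sigma_i(M)|\lesssim\min\Bigl\{1,\frac Ls,\frac{L(r+L)}{s^2}\Bigr\},\qquad i\le r.
\]
\item \textbf{Sharpness.} The construction in Section~\ref{sec:ext} attains the first bound for all $r<s$, and the second for all $m\ge Cs$, up to absolute constants. In these ranges, the power sums are as informative in the worst case as all the group spectra together.
\end{itemize}

\section{Preliminaries}

Our examples rest on the Helton--Vinnikov theorem, in the form given by Lewis, Parrilo and Ramana.

\begin{theorem}[\cite{HV,LPR}]\label{t:HV}
Let $F(z,w,t)$ be a real homogeneous polynomial of degree $N$ with $F(1,0,0)=1$. If $F(\cdot,w,t)$ has only real roots for all real $w,t$, then $F=\det(zI-wX_1-tX)$ for some real symmetric $N\times N$ matrices $X_1,X$.
\end{theorem}

We also use classical facts from approximation theory \cite{DL,Rivlin}. If $\deg P\le N$ and $\|P\|=\max_{[-1,1]}|P|$, then for $-1<x<1$ and $z\in\mathbb C$,
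\begin{equation}\label{eq:classical}
\begin{gathered}
|P'(x)|\le\frac{N\|P\|}{\sqrt{1-x^2}},\qquad
|P(z)|\le\|P\|\max_\pm\bigl|z\pm\sqrt{z^2-1}\bigr|^N,\\
\|P\|\lesssim (N+1)^2\int_{-1}^1|P| .
\end{gathered}
\end{equation}
A trigonometric polynomial $f$ of degree at most $N$ satisfies Bernstein's inequality $\|f'\|_1\le N\|f\|_1$. If $T_N(x_0)=0$, the Hermite--Fej\'er polynomial
\begin{equation}\label{eq:fejer}
H(x)=(1-xx_0)\Bigl(\frac{T_N(x)}{N(x-x_0)}\Bigr)^2
\end{equation}
satisfies $H(x_0)=1$ and $0\le H\le1$ on $[-1,1]$.

\begin{definition}
Two lists $\lambda,\mu$ of equal length are \emph{matched to order $s$} if $\sum_i\lambda_i^q=\sum_i\mu_i^q$ for $q=1,\dots,s$.
\end{definition}

\begin{proposition}\label{p:sums}
If $M$ and $\wt M$ are $s$-cospectral, then the eigenvalue lists of $MM^T$ and $\wt M\wt M^T$ are matched to order $s$.
\end{proposition}

\begin{proof}
Fix $q\le s$. Expanding the power gives $\tr(\sum_{j\in S}A_jA_j^T)^q=\sum_{U\subseteq S}t_U$, where $t_U$ collects the products whose set of indices is exactly $U$. We have $t_U=0$ for $|U|>q$. By inclusion--exclusion, every other $t_U$ is determined by the spectra of the $M_S$ with $S\subseteq U$.
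\end{proof}

The next example is a signed cycle, as in the constructions of \cite{AOSS}.

\begin{proposition}\label{p:cycle}
For every $r\ge1$ there are $r$-cospectral matrices with $\Err_r(M)=0<\Err_r(\wt M)$.
\end{proposition}

\begin{proof}
Let $u_1,\dots,u_{r+1}$ be the standard basis of $\mathbb R^{r+1}$. Take the blocks $u_j-u_{j+1}$ for $j\le r$, followed by $u_{r+1}-u_1$ in $M$ and by $u_{r+1}+u_1$ in $\wt M$. The ranks are $r$ and $r+1$. Without the last block the matrices coincide. Without a block $j\le r$, they coincide after changing the signs of rows $1,\dots,j$ and columns $1,\dots,j-1$.
\end{proof}

For two lists of equal length, define $N_\lambda(x)=\#\{i:\lambda_i>x\}$ and
\[
\xi=N_\lambda-N_\mu,\qquad
\eta(x)=\int_x^\infty\xi=\sum_i(\lambda_i-x)_+-\sum_i(\mu_i-x)_+ .
\]
The number of \emph{sign changes} of a function on an interval is the largest $j$ for which it takes strictly alternating signs at some points $u_0<\dots<u_j$ there.

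\begin{proposition}\label{p:signs}
\begin{itemize}
\item[(a)] The lists are matched to order $s$ if and only if $\int\xi P=0$ whenever $\deg P\le s-1$. In that case $\int\eta P=0$ whenever $\deg P\le s-2$. If the lists are also nonnegative, then $\xi=\eta=0$ on $(-\infty,0)$.
\item[(b)] Each of $\xi,\eta$ has at most $N_\mu(x)$ sign changes on $(x,\infty)$.
\item[(c)] On an interval containing $j$ entries of $\mu$, the function $\eta$ has at most $2j+2$ sign changes.
\end{itemize}
\end{proposition}

\begin{proof}
(a) We have $\int\xi P'=\sum_iP(\lambda_i)-\sum_iP(\mu_i)$. Once $\int\xi=0$, the function $\eta$ vanishes to the left of all entries, and we can integrate by parts.

(b) Put $i(u)=1+\min\{N_\lambda(u),N_\mu(u)\}$. If $\xi(u)\ne0$, it has the sign of $\lambda_{i(u)}-\mu_{i(u)}$. On $(x,\infty)$, the index $i(u)$ is nonincreasing and at most $N_\mu(x)+1$. This proves the claim for $\xi$. If $\eta$ alternates at $u_0<\dots<u_j$, then the integrals of $\xi$ over $(u_0,u_1),\dots,(u_j,\infty)$ alternate too.

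(c) The function $\eta$ is convex between consecutive entries of $\mu$. Hence every sign pattern $-,+,-$ strictly encloses an entry of $\mu$.
\end{proof}

As in the Markov moment problem \cite{KN}, we test $f=\xi$ or $f=\eta$ against polynomials that share its sign. On an interval $(\alpha,\beta)$, let $z_1$ be the infimum of the points where $f<0$, let $z_2$ be the infimum of the later points where $f>0$, and so on. We call these the \emph{switching points}. They satisfy $f(x)\prod_i(z_i-x)\ge0$ on the interval. The number of them below $x$ exceeds the number of sign changes on $(\alpha,x)$ by at most one, and there is no excess if $f$ is initially positive.

\section{The Bound Estimation}\label{sec:bound}

In this section we estimate the difference between the tails of two matched lists. The first lemma gives a concentrated polynomial with prescribed sign changes.

\begin{lemma}\label{l:needle}
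Let $g,d,D$ be positive integers with $d,D$ odd. Let $K=[\alpha,\beta]$ have length $2\ell$, and put
\[
x_0=\beta-\ell\Bigl(1-\cos\frac{\pi}{2D}\Bigr),\qquad h=\frac{4\ell}{dD^2}.
\]
Let $Z$ consist of at most $gd$ points of $[\beta,\infty)$ and at most $gdD$ points of $(-\infty,\alpha]$. There is a polynomial $Q$ of degree at most $10gdD$ that changes sign exactly at $Z$ and satisfies
\[
0\le Q(x)\le\min\bigl\{1,(h/|x-x_0|)^{2g}\bigr\}\qquad(x\in K).
\]
Moreover, the interval $|x-x_0|\le h/(200g)$ lies in $K$, and $Q\ge1/2$ on it.
\end{lemma}

We say that the \emph{short side} is on the right. By reflection, the lemma also holds with the short side on the left.

\begin{proof}
Assume $K=[-1,1]$. Then $T_D(x_0)=T_{dD}(x_0)=0$. Take $H$ from \eqref{eq:fejer} with $N=dD$, and put $u=h/(2|x-x_0|)$. On $K$ we have $1-xx_0\le4/D^2+|x-x_0|$, so
\[
H\le\min\{1,u^2+u\}\le\min\{1,2u\}.
\]
The cubic $b(t)=(1-t)(1+t/2)^2$ maps $[-1,1]$ into $[0,1]$, equals $1$ at $0$, and changes sign only at $1$. Define
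\[
Q(x)=H(x)^{2g}\prod_{z\in Z,\ z\ge1}b\Bigl(\frac{T_D(x)}{T_D(z)}\Bigr)
\prod_{z\in Z,\ z\le-1}b\Bigl(\frac{x-x_0}{z-x_0}\Bigr).
\]
The factor indexed by $z$ lies in $[0,1]$ on $K$ and, since $D$ is odd, changes sign only at $z$. The degree is at most $(4+3+3)gdD$, and $Q(x_0)=1$. Finally, $1-x_0\ge1/(2D^2)$, so \eqref{eq:classical} gives $|Q'|\le24gdD^2$ for $|x-x_0|\le1/(4D^2)$. This proves the last claim.
\end{proof}

For the rest of the section, $\lambda,\mu$ are nonnegative lists matched to order $s>r$, and $\mu_{r+1}=1$. Put
\[
E=\sum_{i>r}\mu_i\ge1,\qquad \Delta=E-\sum_{i>r}\lambda_i=\sum_{i\le r}(\lambda_i-\mu_i),
\]
and assume $\Delta\ge0$. Define
\[
R(x)=\#\{i\le r:\mu_i\le x\},\qquad
\psi(x)=\sum_{i\le r}(x-\mu_i)_++\sum_{i>r}(\mu_i-x)_+ .
\]
From $\sum_i(\lambda_i-x)_+\ge\sum_{i\le r}(\lambda_i-x)$ and the definition of $\psi$,
\begin{equation}\label{eq:psi}
\eta\ge\Delta-\psi,\qquad
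\psi(x)\le\begin{cases}E(1-x),&0\le x\le1,\\ R(x)(x-1),&x\ge1.\end{cases}
\end{equation}

Following all the sign changes of $\eta$ above $1$ could cost $r$ of the available degrees. We follow them only beyond a cutoff $Y$, chosen as a point that attains
\[
\rho=\max_{x\ge100}\frac{p+R(x)}{\sqrt x}.
\]
Note that $p/10\le\rho\le s/10$, and that $R(x)\le10\rho\sqrt x$ for $x\ge1$. Put $\nu=\lfloor10^{-4}\rho\rfloor$.

\begin{lemma}\label{l:local}
Let $\rho\ge10^6$ and $x_0\in[1,2]$. There is a polynomial $W$ of degree at most $s-2-\nu$ such that $W\eta\ge0$ on $(Y,\infty)$,
\[
0\le W(x)\le\min\bigl\{1,(16|x-x_0|)^{-2\nu}\bigr\}\qquad(0\le x\le Y),
\]
and $W\ge1/4$ for $|x-x_0|\le c/\rho$.
\end{lemma}

\begin{proof}
Let $z_i$ be the switching points of $\eta$ on $(Y,\infty)$. By Proposition~\ref{p:signs}, there are at most $r-R(Y)+1=s-\rho\sqrt Y+1$ of them, and at most $2R(x)+3\le3\rho\sqrt x$ lie below any $x\ge Y$. Hence
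\[
\kappa:=\sum_i\frac1{z_i-x_0}\le2\sum_i\frac1{z_i}
\le2\int_Y^\infty\frac{3\rho\sqrt x}{x^2}\,dx=\frac{12\rho}{\sqrt Y}.
\]
Let $j$ be the least positive even integer with $j\ge2\kappa$, and set
\[
W_1(x)=\Bigl(1+\frac{\kappa(x-x_0)}{j}\Bigr)^{j}\prod_i\Bigl(1-\frac{x-x_0}{z_i-x_0}\Bigr).
\]
Then $W_1\eta\ge0$ on $(Y,\infty)$. On $[0,Y]$ the linear factors are nonnegative and have arithmetic mean $1$, so $0\le W_1\le1$. Also $W_1\ge1-\kappa|x-x_0|$ there.

Let $W_2$ be given by Lemma~\ref{l:needle}, centered at $x_0$ with the short side on the left. We take $Z=\emptyset$, $g=\nu$, $d=257$, $D$ the least odd integer with $D\ge\sqrt Y$, and $\ell=4D^2$. Then $K\supseteq[0,Y]$, $h=16/257<1/16$, and $\deg W_2\le0.31\rho\sqrt Y$. The product $W=W_1W_2$ satisfies the required inequalities, and
\[
\deg W\le s+3-(1-0.24-0.31)\rho\sqrt Y\le s-2-\nu.\qedhere
\]
\end{proof}

We record three elementary properties of $\omega$:
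\begin{equation}\label{eq:omega}
\omega\ge\frac1{4p^3},\qquad \omega\lesssim\frac1p,\qquad
\omega\asymp\frac1p\quad\text{if } p\lesssim r+\gamma.
\end{equation}
The first follows from $s\le2rp$. The second holds because $r\gamma\lesssim s$ and $r+\gamma\lesssim s$. In the third, the hypothesis forces $s\lesssim r$.

\begin{lemma}\label{l:large}
If $\rho\ge10^6$, then $\Delta\lesssim\min\{\omega,1/\rho\}\,E$.
\end{lemma}

\begin{proof}
Put $q=r+\gamma+E$, and let $\delta>0$ be a small absolute constant. Choose a length $\ell$ and a degree budget $B$ by
\[
(\ell,B)=\begin{cases}(1/4,\ \nu/20),&q>\delta\rho,\\ ((q/\rho)^4,\ 40q),&q\le\delta\rho.\end{cases}
\]
We fix $\delta$ so small that
\begin{equation}\label{eq:budget}
\ell\le1/4,\qquad 10B\log_2(1/\ell)\le\nu,\qquad B\ge40\min\{q,\delta\rho\}.
\end{equation}
In both cases $\ell/B\lesssim1/\rho$ and
\[
\ell/B^2\asymp\Omega:=\rho^{-2}\min\{1,q/\rho\}^2 .
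\]

\paragraph{Choosing the parameters.}
We apply Lemma~\ref{l:needle} with this $\ell$ in one of three ways.
\begin{enumerate}
\item Suppose $r+\gamma\le\delta\rho$ and $E\ge r$. Take $g=\lceil\gamma\rceil+1$ and the least odd $d$ with $gd\ge3r$. Put the short side on the right and $x_0=1+2h$.
\item Suppose case 1 fails and $E\le\delta\rho$. Take $g=2$ and the least odd $d$ with $gd\ge7E$. Put the short side on the left and $x_0=1$.
\item Otherwise $E>\delta\rho$ and $r+\gamma>\delta\rho$. Take $g=2$, $D=1$, the largest odd $d$ with $gd\le B$, and $x_0=1$.
\end{enumerate}
In cases 1 and 2, let $D$ be the largest odd integer with $gdD\le B$. There we have $gd\le6(r+\gamma)$ and $gd\le11E$, respectively. By \eqref{eq:budget}, $D\ge3$, so $gdD\ge B/2$ and $h\le1/9$. In all three cases
\begin{equation}\label{eq:h}
h\asymp g^2d\,\Omega,\qquad \rho^{-4}\lesssim h/g\lesssim1/\rho .
\end{equation}

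\paragraph{Matching the signs.}
Let $I=[x_0-\frac14,x_0+\frac14]$. Then $I\subseteq[\frac34,\frac32]$ and $K\subseteq[0,2]$. We choose $Z$ so that $Q\eta\ge0$ on $I\setminus K$ and $Q\ge0$ outside $I$. On each component of $I\setminus K$, we take the switching points, read outward from $K$, and the outer endpoint if necessary.

Proposition~\ref{p:signs} shows that there are few enough such points. The short side needs at most $r+2\le gd$ of them in case 1. It needs at most $8E/3+4\le gd$ in case 2, because $(\frac34,1)$ contains at most $4E/3$ entries of $\mu$. The other side needs none if $\ell=1/4$, and otherwise at most $r+4E/3+2\le4q\le gdD$. In case 3, $K=I$ and $Z=\emptyset$.

\paragraph{Testing.}
The polynomial $P=WQ$ has degree at most $s-2$. By \eqref{eq:psi} and the choice of signs,
\begin{equation}\label{eq:test}
0=\int_0^\infty P\eta\ \ge\ \Delta\int_KP-\int_KP\psi-\int_{[0,Y]\setminus I}P\psi .
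\end{equation}
Lemmas~\ref{l:needle} and~\ref{l:local}, together with \eqref{eq:h}, give $\int_KP\gtrsim h/g$.

Outside $I$, put $v=4|x-x_0|\ge1$. By \eqref{eq:classical} and \eqref{eq:budget}, $Q\le(v/\ell)^{\deg Q}\le(2v)^\nu$. Thus $P\le(8v)^{-\nu}$ on $[0,Y]\setminus I$. Since $\psi(x)\le E+10\rho x^{3/2}$, the last integral in \eqref{eq:test} is
\[
\lesssim(E+\rho)8^{-\nu}\lesssim E\rho^{-3}\,h/g .
\]
On $K$ we have $\psi(x)\le(E+R(2))|x-1|$. The part of $\int_KP\psi$ with $|x-x_0|>2h$ is therefore at most
\[
4(E+R(2))\int_{2h}^\infty u\,(h/u)^{2g}\,du\lesssim4^{-g}(E+R(2))\,h^2/g .
\]
Dividing \eqref{eq:test} by $\int_KP$ gives
\begin{equation}\label{eq:basic}
\Delta\lesssim\max_{x\in K,\ |x-x_0|\le2h}\psi(x)+4^{-g}(E+R(2))h+E\rho^{-3}.
\end{equation}

\paragraph{Evaluating the bound.}
By \eqref{eq:omega}, $\rho^{-3}\lesssim\min\{\omega,1/\rho\}$. It remains to bound the sum $\Sigma$ of the first two terms of \eqref{eq:basic}.

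Suppose first that $r+\gamma>\delta\rho$. Then $\omega\gtrsim1/\rho$ by \eqref{eq:omega}, and $\Sigma\lesssim(E+\rho)h$. In case 2, $E\lesssim\rho$ and $h\lesssim E/\rho^2$. In case 3, $\rho\lesssim E$ and $h\lesssim1/\rho$. Both give $\Sigma\lesssim E/\rho$.

Now suppose that $r+\gamma\le\delta\rho$. Then $\rho\asymp p\asymp s$ and $\omega\asymp r\gamma(r+\gamma)/s^3\lesssim1/\rho$. In case 2 we have $E<r$, so
\[
\Sigma\lesssim rE\,\Omega\lesssim rE(r+\gamma)^2/s^4\lesssim\omega E .
\]
In case 1 the maximum in \eqref{eq:basic} is at most $4rh$, and $4^{-g}\le r/s$. Therefore
\[
\Sigma\lesssim rh\Bigl(1+\frac Es\Bigr)\lesssim\frac{r\gamma(r+\gamma)}{s^2}\Bigl(\min\{1,q/s\}^2+\frac Es\Bigr)\lesssim\omega E .
\]
The last step uses $q\le2E+\gamma$, $\gamma^2\lesssim s$ and $E\ge1$.
\end{proof}

When $\rho$ is bounded there may be no degree to spare, but a simpler polynomial suffices.

\begin{lemma}\label{l:small}
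If $\rho\le\rho_0$, then $\Delta\le C(\rho_0)(E-\Delta)$.
\end{lemma}

\begin{proof}
Constants in this proof depend on $\rho_0$. We may assume $\Delta>E/2\ge1/2$. By \eqref{eq:psi}, $\eta\ge\Delta$ on $[1,\mu_r]$, and $\eta\ge\Delta/2$ on $[1,1+c_1]$ for some constant $c_1>0$.

Let $z_i$ be the switching points of $\eta$ on $(1,\infty)$. They all exceed $\mu_r$ and $1+c_1$. By Proposition~\ref{p:signs}, there are at most $N_\mu(\mu_r)\le r-1\le s-2$ of them, and at most $2R(x)+2\le C\sqrt x$ lie below $x$. Hence $\sum_i1/z_i\le C$.

It follows that $P(x)=\prod_i(1-x/z_i)$ satisfies $P\ge c$ on $[1,1+c_1/2]$ and $P\eta\ge0$ on $(1,\infty)$. On $[0,1]$ we have $0\le P\le1$ and $\eta\ge\Delta-E$. Therefore $0=\int P\eta\ge c\Delta-(E-\Delta)$.
\end{proof}

\section{The Extremal Construction}\label{sec:ext}

We first construct matched lists that are far apart, and then turn them into cospectral matrices. The moments are corrected by a topological argument of the kind used for spherical designs in \cite{BRV}.

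\begin{lemma}\label{l:round}
Let $\Lambda$ be a linear functional on the real polynomials of degree less than $s$, with $|\Lambda(P)|\le2\int_{-1}^1|P|$. There is a step function $\zeta$, supported in $[-1,1]$ and with values in $\{0,\pm4\}$, such that $\int\zeta P=\Lambda(P)$ for all these $P$. For every interval $I\subseteq[0,\pi]$, its variation on $\{\cos\theta:\theta\in I\}$, including jumps at the endpoints, is at most $C_*(1+s|I|)$, where $C_*$ is absolute.
\end{lemma}

\begin{proof}
Put $f_P(\theta)=P(\cos\theta)\sin\theta$. This is a sine polynomial of degree at most $s$, and its $L^1[0,\pi]$ norm is $\int_{-1}^1|P|$. Divide $[0,\pi]$ into $32s$ equal cells. Let $\bar f_P$ be the step function that agrees with $f_P$ at the left end of each cell. Bernstein's inequality gives $\|\bar f_P-f_P\|_1\le\|f_P\|_1/10$.

On a cell where $\bar f_P=v$, let $\zeta_P=4\operatorname{sign}v$ on the initial fraction $\min\{1,|v|\}$ of the cell, and let $\zeta_P=0$ on the rest. The map $P\mapsto\zeta_P$ is continuous into $L^1$. Since $|v|\min\{1,|v|\}\ge|v|-1/4$,
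\[
\int_0^\pi\zeta_Pf_P\ge4\|\bar f_P\|_1-\pi-4\|\bar f_P-f_P\|_1\ge3.2\,\|f_P\|_1-\pi .
\]
Assign to $P$ the functional $Q\mapsto\int_0^\pi\zeta_Pf_Q-\Lambda(Q)$. It is positive at $Q=P$ for all $P$ on a large sphere. By Brouwer's theorem it is the zero functional for some $P$. Take $\zeta(\cos\theta)=\zeta_P(\theta)$, which has at most two jumps per cell.
\end{proof}

\begin{lemma}\label{l:lists}
Let $r,g\in\{1,\dots,s\}$. For each of the following properties, there are lists $\lambda,\mu$ in $[1,4]$, matched to order $s$, and an index $i\le r$ that satisfy it.
\begin{itemize}
\item[(a)] The length is at most $Cs+C^g$, and $\lambda_i-\mu_i\gtrsim g(r+g)/s^2$.
\item[(b)] The length is at most $Cs+rC^g$, and $\sum_{j\le i}(\lambda_j-\mu_j)\gtrsim rg(r+g)/s^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We construct an integer-valued step function $\xi$ supported in $[-1,2]$, an interval $J=(x_1,x_2)$ and an integer $a\ge1$ such that
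\begin{equation}\label{eq:step}
\begin{gathered}
|J|\gtrsim g(r+g)/s^2,\qquad \xi\ge a/2\ \text{ on }J,\\
\operatorname{Var}_J\xi<a/2,\qquad \operatorname{Var}_{(x_1,\infty)}\xi\le r,\qquad
\operatorname{Var}_{\mathbb R}\xi\le Cs+aC^g,
\end{gathered}
\end{equation}
and $\int\xi P=0$ for $\deg P<s$. We will be able to choose $a\lesssim g$, and also to choose $a\asymp r$.

Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials of $[1,2]$. Define $\phi_0=1$ on $(0,1)$, $\phi_0=-\sum_{j<g}p_j\int_0^1p_j$ on $(1,2)$, and $\phi_0=0$ elsewhere. Then $\phi_0$ is orthogonal to the polynomials of degree less than $g$, and $|\phi_0|\le C^g$ by \eqref{eq:classical}. Fix an integer $C_0\ge\max\{10,8C_*\}$, and then a sufficiently small absolute $\epsilon>0$.

\paragraph{The case $r<2C_0g$.}
Put $a=r$, $\ell=\epsilon g^2/s^2$, $J=(1,1+\ell)$ and $\phi(x)=\phi_0((1+\ell-x)/\ell)$. Let $\deg P<s$. By \eqref{eq:classical}, $|P(z)|\le e^{3g}\|P\|$ on the disc $|z-1|\le g^2/s^2$. So on the support of $\phi$, the polynomial $P$ is within $2\epsilon^ge^{3g}\|P\|$ of its Taylor polynomial of degree $g-1$ at $1$. Hence
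\[
\Bigl|\int a\phi P\Bigr|\le a\ell(C\epsilon)^g\|P\|\le Cg^3(C\epsilon)^g\int_{-1}^1|P|\le\int_{-1}^1|P| .
\]
Rounding $a\phi$ down changes it only inside $[-1,1]$. Lemma~\ref{l:round} therefore applies to $\Lambda(P)=\int\lfloor a\phi\rfloor P$, and $\xi=\lfloor a\phi\rfloor-\zeta$ has the required properties.

\paragraph{The case $r\ge2C_0g$.}
Take any integer $a\in[C_0g,r/2]$. Put $\theta_0=\epsilon r/s$, $w=\epsilon g/s$ and $J=(\cos(\theta_0+w),\cos\theta_0)$, so that $|J|\gtrsim gr/s^2$. Let $\phi$ be the odd $2\pi$-periodic function equal to $\phi_0((\theta-\theta_0)/w)$ on $[0,\pi]$. It has a $g$-fold primitive $\Phi$ with the same support and $|\Phi|\le C^g(2w)^g/g!$.

Let $V$ be the de la Vall\'ee Poussin operator. It is the convolution with an even kernel of degree at most $2s$, has norm at most $3$ on $L^1$, and fixes the trigonometric polynomials of degree at most $s$. By Bernstein's inequality,
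\[
\operatorname{Var}(V\phi)=\|(V\Phi)^{(g+1)}\|_1\le3(2s)^{g+1}\|\Phi\|_1\le C^g(\epsilon g)^{g+1}/g!\le1/10 .
\]
The variation of $\lfloor aV\phi+u\rfloor$, averaged over $u\in(0,1)$, equals that of $aV\phi$. Choose $u$ for which it is at most $a/10$. This step function vanishes at $0$ and $\pi$, so its absolute value is also at most $a/10$. Define
\[
\xi_1(\cos\theta)=\lfloor a\phi(\theta)\rfloor-\lfloor aV\phi(\theta)+u\rfloor\quad(0\le\theta\le\pi),
\]
and $\xi_1=0$ outside $[-1,1]$. The right-hand side is within $2$ of $a(\phi-V\phi)$, which is orthogonal to the sine polynomials of degree at most $s$. So Lemma~\ref{l:round} applies to $\Lambda(P)=\int\xi_1P$. Put $\xi=\xi_1-\zeta$.

On $J$ we have $\xi\ge a-a/10-4\ge a/2$, and the variation is at most $a/10+C_*(1+g)\le0.35a$. On $(x_1,\infty)$ the variation is at most $1.35a+C_*\epsilon r\le r$. The last bound in \eqref{eq:step} holds because $\phi_0$ has $O(g)$ intervals of monotonicity.

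\paragraph{Passing to lists.}
Let $\lambda$ and $\mu$ list the positions of the downward and the upward jumps of $\xi$, each repeated according to the size of the jump. Then $\xi=N_\lambda-N_\mu$ away from the jumps, so the lists are matched to order $s$. Moreover, $N_\lambda(x)+N_\mu(x)\le r$ for $x\ge x_1$.

For (a), choose $a\lesssim g$. By \eqref{eq:step}, $N_\lambda(x)\ge N_\mu(x)+a/2>N_\mu(x_1)$ for $x\in J$. Thus $i=N_\mu(x_1)+1$ satisfies $i\le r$, $\mu_i\le x_1$ and $\lambda_i\ge x_2$.

For (b), choose $a\asymp r$. We have $\eta(x_1)-\eta(x_2)\ge a|J|/2$. After exchanging the lists if necessary, $\eta(x)\ge a|J|/4$ at an endpoint $x$ of $J$. With $i=N_\lambda(x)\le r$, we get $\sum_{j\le i}(\lambda_j-\mu_j)\ge\eta(x)$.

Finally, add $2$ to all the entries. This preserves the matching.
\end{proof}

Cospectrality asks for much more than equal power sums. The next lemma supplies it, and can also raise its order by one for each large singular value that is added.

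\begin{lemma}\label{l:realize}
Let $\lambda,\mu$ be lists of length $m_0$ in $[1,4]$, matched to order $s$, and let $j\ge0$ be an integer. There are $(s+j)$-cospectral matrices
\[
M=[A_1,A,\dots,A],\qquad \wt M=[\wt A_1,A,\dots,A]
\]
with $2m_0+j$ rows whose squared singular values, apart from the $j$ largest, are arbitrarily close to the lists $(\lambda+5,\mu+1)$ and $(\mu+5,\lambda+1)$, respectively.
\end{lemma}

\begin{proof}
Consider real homogeneous polynomials $F,\wt F$ in $(z,w,t)$ of a common degree $N$, in which $z^N$ has coefficient $1$. Roots always refer to the variable $z$. Call the pair \emph{admissible of order $s$} if
\begin{itemize}
\item the roots of both polynomials are real for all real $(w,t)$;
\item these roots are positive at $(w,t)=(1,0)$ and $(0,1)$;
\item $G=\wt F-F$ is divisible by $wt^s$.
\end{itemize}
By Newton's identities, one such pair is
\[
F=\prod_i(z-5w-\lambda_it)(z-w-\mu_it),\qquad
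\wt F=\prod_i(z-5w-\mu_it)(z-w-\lambda_it).
\]
Its roots at $(1,1)$ are the two lists in the statement.

Call a pair \emph{strict} if the roots are simple for all real $(w,t)\ne0$. Following Nuij \cite{Nuij}, apply $(1+\epsilon w\partial_z)^N(1+\epsilon t\partial_z)^N$ to both polynomials. For real $b\ne0$, the operator $1+b\partial_z$ preserves real-rootedness, lowers each multiplicity by one, and creates only simple roots. Divisibility by $wt^s$ is preserved as well. Hence an arbitrarily small change makes any admissible pair strict.

\paragraph{Raising the order.}
Let the pair be strict, and let $\alpha_i$ be the roots of $F$ at $(1,0)$. Fix $b>\sum_i1/\alpha_i$, and for large $H>0$ put
\begin{align*}
F^+&=(z-bw-Ht)F-w^2\partial_zF,\\
\wt F^+&=F^+-HtG=(z-bw-Ht)\wt F-(z-bw)G-w^2\partial_zF .
\end{align*}
The difference is divisible by $wt^{s+1}$. At $(0,1)$ both polynomials equal $(z-H)F$. At $(1,0)$ both equal $F\cdot\bigl(z-b+\sum_i(\alpha_i-z)^{-1}\bigr)$, which has no root $z\le0$.

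We check that the roots are real. A monic real polynomial of degree $N+1$ is real-rooted if it has signs $-,+,-,\dots$ at $N$ decreasing points. For $w\neq0$ this applies to $F^+$ at the roots of $F$, and for $w=0$ the polynomial $F^+$ factors. For $\wt F^+$, assume $w^2+t^2=1$. Its values at the roots of $\wt F$ do not depend on $H$, and they equal $-\partial_z\wt F$ when $t=0$. So the criterion applies for $|t|\le t_0$, with $t_0>0$ independent of $H$. For $|t|\ge t_0$, the coefficients of $\wt F^+/(-Ht)$ tend uniformly to those of $\wt F$ as $H\to\infty$. Thus for large $H$ there are $N$ real roots, and the last root is real too.

The new pair is therefore admissible of order $s+1$. At $(1,1)$, as $H\to\infty$, $N$ roots of each polynomial tend to the old ones. The remaining root tends to $+\infty$, since the sum of the roots is $H+O(1)$. We perform this step $j$ times, restoring strictness each time.

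\paragraph{Passing to blocks.}
Now $G=wt^{s+j}G_0$. Replace $\wt F$ by
\[
F+wG_0\prod_{i=0}^{s+j-1}\Bigl(t-\frac{iw}{k-1}\Bigr).
\]
For large $k$ the change is small. By strictness and compactness of the unit circle, the roots stay real, and they stay positive at $(1,0)$ and $(0,1)$. Theorem~\ref{t:HV} gives positive definite matrices with
\[
F=\det(zI-wX_1-tX),\qquad \wt F=\det(zI-w\wt X_1-t\wt X).
\]
The polynomials agree at $w=0$, so after an orthogonal similarity $\wt X=X$. They also agree at $(1,i/(k-1))$ for $0\le i<s+j$. Hence the blocks $A_1=X_1^{1/2}$, $\wt A_1=\wt X_1^{1/2}$ and $A=(X/(k-1))^{1/2}$ give $(s+j)$-cospectral matrices. Their squared singular values are the roots at $(1,1)$.
\end{proof}

\section{Main Result}\label{sec:main}

\begin{theorem}[Compression Error from Short Subconcatenations]\label{t:error}
Let $1\le r<s$.
\begin{itemize}
\item All $s$-cospectral matrices satisfy $\Err_r(\wt M)\le(1+C\omega(r,s))\,\Err_r(M)$. It is enough that their squared singular values be matched to order $s$.
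\item Some $s$-cospectral matrices satisfy $\Err_r(\wt M)\ge(1+c\,\omega(r,s))\,\Err_r(M)>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\lambda,\mu$ be the eigenvalue lists of $MM^T$ and $\wt M\wt M^T$. They are matched by Proposition~\ref{p:sums}. If $\Err_r(\wt M)=0$, there is nothing to prove, so we rescale to $\mu_{r+1}=1$. Then $\Err_r(\wt M)=E$ and $\Err_r(M)=E-\Delta$, and we may assume $\Delta\ge0$.

By Lemma~\ref{l:large}, there is an absolute $\rho_0\ge10^6$ such that $\rho\ge\rho_0$ implies $\Delta\le E/2$. In that case the same lemma gives $\Delta\lesssim\omega E\le2\omega(E-\Delta)$. If $\rho<\rho_0$, then $p\le10\rho_0$, so $\omega\gtrsim1$ by \eqref{eq:omega}, and Lemma~\ref{l:small} gives the claim.

\paragraph{Sharpness.}
Put $r_0=\min\{r,p\}$, $s_0=r_0+p$ and $g=\lceil c\log_2(2s_0/r_0)\rceil$. For small $c$, Lemma~\ref{l:lists}(b) with the parameters $r_0,g,s_0$ gives lists of length $O(s_0)$ and an index $i\le r_0$. Apply Lemma~\ref{l:realize} with $j=r-i$. The matrices are $s$-cospectral, because $s_0+j\ge s$. The lists $(\lambda+5,\mu+1)$ and $(\mu+5,\lambda+1)$ have equal sums and entries in $[2,9]$. Therefore
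\[
0<\Err_r(M)\lesssim s_0,\qquad \Err_r(\wt M)-\Err_r(M)\gtrsim r_0g(r_0+g)/s_0^2 .
\]
The relative difference is $\gtrsim r\gamma(r+\gamma)/s^3$ if $r\le p$, and $\gtrsim1/p$ if $r>p$. In both cases it is $\gtrsim\omega$.
\end{proof}

For individual singular values, the number of rows enters through its logarithm.

\begin{theorem}[Spectral Budget from Short Subconcatenations]\label{t:budget}
Let $1\le r\le m$ and $s\ge1$, and put
\[
L=\log_2(2m),\qquad \tau=\min\Bigl\{1,\frac Ls,\frac{L(r+L)}{s^2}\Bigr\}.
\]
Consider $s$-cospectral matrices with $m$ rows and spectral norms at most $1$.
\begin{itemize}
\item Every such pair satisfies $\max_{i\le r}|\sigma_i(\wt M)-\sigma_i(M)|\le C\tau$.
\item If $m\ge Cs$, some such pair satisfies $\max_{i\le r}|\sigma_i(\wt M)-\sigma_i(M)|\ge c\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\lambda,\mu$ be the eigenvalue lists of $MM^T$ and $\wt M\wt M^T$. Fix $i\le r$, and assume by symmetry that $\lambda_i>\mu_i$. Then $|\xi|\le m$, and $\xi\ge1$ on $(\mu_i,\lambda_i)$. We may assume $s\ge CL$, since otherwise $\tau\asymp1$.

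We use Lemma~\ref{l:needle} with $g=\lceil L\rceil+5$. Suppose that a compactly supported step function $f$ satisfies $|f|\le m$, $f\ge1$ for $|x-x_0|\le2h$, and $Qf\ge0$ outside $K$. Then
\begin{equation}\label{eq:positive}
\int Qf\ge\frac{h}{200g}-\frac{4mh\,4^{-g}}{2g-1}>0 .
\end{equation}

First take $f(u)=\operatorname{sign}(u)\,\xi(u^2)$. It is supported in $[-1,1]$ and is orthogonal to the polynomials of degree at most $2s$. Let $x_0$ be the midpoint of $(\sqrt{\mu_i},\sqrt{\lambda_i})$. Take $D=1$, $\ell=2$, $Z=\emptyset$, and the largest odd $d$ with $10gd\le2s$. Since $\int Qf=0$, \eqref{eq:positive} forces $\sqrt{\lambda_i}-\sqrt{\mu_i}\le4h\lesssim L/s$.

This proves the upper bound unless $r+L\le cs$. In that case take $f=\xi$ and $x_0=(\lambda_i+\mu_i)/2$. Let $d$ be the least odd integer with $gd\ge r$, and $D$ the largest odd integer with $10gdD\le s-1$. Choose $K=[0,\beta]$ so that $x_0$ is the point specified in Lemma~\ref{l:needle}. Then $\ell\le\lambda_i$ and $\beta>\mu_i$. By Proposition~\ref{p:signs}, $\xi$ has at most $N_\mu(\beta)+1\le r$ switching points on $(\beta,\infty)$, and we take them as $Z$. Again \eqref{eq:positive} forces
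\[
\lambda_i-\mu_i\le4h\lesssim\lambda_i\,g^2d/s^2\lesssim\lambda_iL(r+L)/s^2 .
\]
Dividing by $\sqrt{\lambda_i}+\sqrt{\mu_i}$ completes the upper bound.

\paragraph{Sharpness.}
Apply Lemma~\ref{l:lists}(a) with $\min\{r,s\}$ in place of $r$ and $g=\min\{s,\lfloor cL\rfloor\}$. If $c$ is small and $m\ge Cs$ with $C$ large, then $g\ge1$ and the lists have length at most $m/2$. Apply Lemma~\ref{l:realize} with $j=0$, so that the squared singular values lie in $[1,10]$. Divide both matrices by $4$ and append zero rows. For some $i\le r$, the singular values then differ by $\gtrsim g(\min\{r,s\}+g)/s^2\gtrsim\tau$.
\end{proof}

For $r=1$, the upper bound of Theorem~\ref{t:budget} is that of \cite{AOSS}. We close with two consequences of Theorem~\ref{t:error}. The first involves no blocks.

\begin{corollary}[Compression Error from $r+1$ Traces]
For a positive semidefinite matrix $G$ of any size, the numbers $\tr G,\dots,\tr G^{r+1}$ determine $\sum_{i>r}\lambda_i(G)$ within an absolute constant factor.
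\end{corollary}

\begin{proof}
Pad two such matrices with zeros to a common size. Apply Theorem~\ref{t:error} with $s=r+1$ to their square roots, in both orders.
\end{proof}

\begin{corollary}[Minimum Group Size]
Let $s(r,\varepsilon)$ be the least $s$ such that all $s$-cospectral matrices satisfy $\Err_r(\wt M)\le(1+\varepsilon)\Err_r(M)$. Then
\[
s(r,\varepsilon)-r\asymp1/\varepsilon\qquad\text{for }1/r\le\varepsilon\le1 .
\]
For fixed $r$ and $\varepsilon\to0$, the order of $s(r,\varepsilon)$ is $\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon)$.
\end{corollary}

\begin{proof}
Proposition~\ref{p:cycle} gives $s(r,\varepsilon)>r$. By Theorem~\ref{t:error}, the condition $C\omega\le\varepsilon$ is sufficient and $c\,\omega\le\varepsilon$ is necessary. By \eqref{eq:omega}, $p\ge C/\varepsilon$ therefore suffices, while any sufficient $p$ satisfies $p>r$ or $p\gtrsim1/\varepsilon$. This proves the first claim. For fixed $r$ and large $s$, $\omega$ has order $s^{-3}\log^2s$, which proves the second.
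\end{proof}

\section{Conclusion}

We determined how much the spectra of small groups of blocks reveal about the whole concatenation.
\begin{itemize}
\item Sections~\ref{sec:bound} and~\ref{sec:main} show that groups of $r+1$ blocks fix the rank-$r$ compression error within an absolute constant factor, and that groups of $r+O(1/\varepsilon)$ blocks fix it within a factor $1+\varepsilon$. The total number of blocks plays no role in these bounds or in the spectral budget.
\item Section~\ref{sec:ext} shows that the bounds are attained, up to constants, when one block is repeated and a single other block is perturbed.
\end{itemize}
These results concern exact data, and the extremal examples use square blocks and large $k$. Recovery from power sums is known to be sensitive to noise \cite{AOSS}. The sharp bounds for approximately known group spectra, and for blocks of a prescribed small width, remain open.

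\end{document}
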